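# On the necessity of conditional excitation for exponential stability of the Kalman tracking algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under Guo's conditional excitation condition, the Kalman filter for tracking a $d$-dimensional regression parameter is $L_p$-exponentially stable for every tuning matrix $Q>0$. This paper proves a converse: if the condition fails, then the matrices $Q$ that give exponential stability in some $L_p$ form a pluripolar set, of Lebesgue measure zero. For $d\ge3$ this holds for every adapted regressor, with no mixing, stationarity or moment assumption. For $d=2$ it is proved under a tightness condition that all bounded regressors satisfy. The exceptional set cannot be removed. For each $d\ge2$ there is a bounded stationary ergodic regressor that violates the condition, while the Kalman filter is exponentially stable for a dense set of $Q$ and least mean squares is exponentially stable for every step size in $(0,1]$.

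**Key words.** Kalman filter, parameter tracking, excitation, products of random matrices, plurisubharmonic functions

## 1. Introduction

The recursive estimation of a drifting parameter is usually studied in the model

$$y_k=\varphi_k^T\theta_k+v_k,\qquad k\ge0. \tag{1.1}$$

The scalar $y_k$ and the random regressor $\varphi_k\in\mathbb R^d$ are observed, and the parameter $\theta_k$ and the noise $v_k$ are not. The estimate is updated by

$$\hat\theta_{k+1}=\hat\theta_k+L_k(y_k-\varphi_k^T\hat\theta_k). \tag{1.2}$$

We are mainly concerned with the first of the following two gains.

**Kalman filtering (KF) algorithm.**

$$L_k=\frac{P_k\varphi_k}{R+\varphi_k^TP_k\varphi_k},\qquad P_{k+1}=(I-L_k\varphi_k^T)P_k+Q. \tag{1.3}$$

The matrices $P_0>0$, $Q>0$ and the number $R>0$ are constants selected by the user.

**Least mean squares (LMS) algorithm.**

$$L_k=\frac{\mu\varphi_k}{1+\|\varphi_k\|^2},\qquad 0<\mu\le1. \tag{1.4}$$

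In both cases the error $\theta_k-\hat\theta_k$ obeys a linear equation with transition matrix

$$\Phi(n,m)=(I-L_{n-1}\varphi_{n-1}^T)\cdots(I-L_m\varphi_m^T),\qquad \Phi(m,m)=I.$$

The algorithm is called *$L_p$-exponentially stable* if, for some $M>0$ and $\lambda\in(0,1)$,

$$E\|\Phi(n,m)\|^p\le M\lambda^{n-m},\qquad\forall n\ge m\ge0. \tag{1.5}$$

For bounded deterministic regressors, stability of KF belongs to the theory of uniform detectability [1]. For stationary ergodic coefficients, almost sure stability was studied by Bougerol [2]. To obtain (1.5) for signals generated under feedback, Guo introduced a conditional excitation condition in [3] and weakened it in [4]. The weakened form, Condition 2.1 below, serves for KF, for LMS and for least squares with a forgetting factor close to one. A recent paper [5] still describes it as the best available condition for KF, and conditional excitation continues to be used for new algorithms [6].

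Much less is known about necessity. It was proved in [4] that Condition 2.1 is necessary for LMS when the regressor is $\phi$-mixing. Further necessary and sufficient conditions, for small gains and for networks of LMS filters, are given in [7]–[9]. Their necessity parts also rely on weak dependence. We know of no converse for KF with general random regressors.

Condition 2.1 does not mention $Q$, whereas (1.5) depends on it. This suggests a question: *for a given regressor, what can the set of stabilizing matrices $Q$ look like?* The answer requires lower bounds on $\|\Phi(n,m)\|$. These are difficult because a matrix product may be very small although none of its short segments is. In the theory of central exponents, such cancellations are destroyed by small time-varying rotations [10]. Here only one constant matrix can be varied.

We continue the transition matrix analytically to complex $Q$. When $Q$ is singular, one direction is never forgotten, and the norm is at least one. We show that poor excitation leaves few poles near such a point, so that this lower bound can be carried back to most positive definite $Q$. The use of subharmonicity to bound matrix products from below is due to Herman [11]; see also [12]. Our count of poles uses the familiar bracketing method for negative eigenvalues [13].

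The results are as follows.

(i) Let $d\ge3$, or let $d=2$ and assume a tightness condition. Then the set of stabilizing $Q$ is the whole positive definite cone if Condition 2.1 holds, and has measure zero otherwise (Theorem 4.1). In these cases no weaker condition on the regressor can guarantee (1.5) for KF, even on a small open set of $Q$.

(ii) For $d\ge3$ and every sample path, the decay rate of the transition matrix, averaged over $Q$, is at most a constant times a power of the density of exciting intervals. For $d=2$ there is an additional term for large regressors (Theorem 3.1).

(iii) For $d\ge2$, Condition 2.1 is not necessary for LMS, or for KF with one prescribed $Q$, even when the regressor is bounded, stationary and ergodic. The exceptional set in (i) can be dense (Theorem 4.2).

## 2. A sample path form of the excitation condition

### 2.1. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The positive constants $c,C$ may change from line to line. Dividing $P_0,Q,R$ by $R$ leaves $L_k$ unchanged, so we take $R=1$ throughout. Then

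$$(I-L_k\varphi_k^T)^{-1}=I+P_k\varphi_k\varphi_k^T,\qquad Q\le P_{k+1}\le P_k+Q. \tag{2.1}$$

The regressor is adapted to a filtration $\{\mathcal F_k\}$. Put

$$\rho_k=\frac1{1+\|\varphi_k\|^2},\qquad\psi_k=\rho_k^{1/2}\varphi_k,\qquad\text{so that}\quad\rho_k+\|\psi_k\|^2=1.$$

An *interval* is a finite set of consecutive integers, and a *window* is an interval of positive integers. Real and complex symmetric $d\times d$ matrices are identified with $\mathbb R^D$ and $\mathbb C^D$, where $D=d(d+1)/2$. For potential theory we refer to [14], [15]. A subset of a domain in $\mathbb C^D$ is *pluripolar* if some plurisubharmonic function, not identically $-\infty$, equals $-\infty$ on it.

**DEFINITION 2.1.** The *stabilizing set* $\mathcal S$ consists of all $Q>0$ for which KF satisfies (1.5) for some $P_0>0$ and some $p>0$. All the constants may depend on $Q$.

**DEFINITION 2.2.** Events $A_W$ indexed by the windows are *exponentially rare* if $\Pr(A_W)\le Ce^{-c|W|}$ for all $W$.

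**CONDITION 2.1** (Excitation condition [4, Condition 3.1]). There are an integer $h>0$ and constants $M>0$, $\lambda\in(0,1)$ such that

$$E\prod_{k=m+1}^{n}(1-\lambda_k)\le M\lambda^{n-m},\qquad\forall n\ge m\ge0,$$

where

$$\lambda_k=\lambda_{\min}\{E[G_k\mid\mathcal F_{kh}]\},\qquad G_k=\frac1{1+h}\sum_{i=kh+1}^{(k+1)h}\psi_i\psi_i^T. \tag{2.2}$$

The next condition is needed only when $d=2$.

**CONDITION 2.2** (Tightness). For each $\tau>0$ there is $b<\infty$ such that the events $\{\#\{k\in W:\|\varphi_k\|>b\}>\tau|W|\}$ are exponentially rare.

Every bounded regressor satisfies Condition 2.2. By Hoeffding's inequality, so does every independent and identically distributed one.

### 2.2. Exciting intervals

**DEFINITION 2.3.** For an interval $J$, let $g(J)=\lambda_{\min}(\sum_{k\in J}\psi_k\psi_k^T)$. We call $J$ *exciting* if $|J|\,g(J)\ge1$. The largest number of disjoint exciting intervals contained in $W$ is denoted by $\nu(W)$.

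**PROPOSITION 2.1.** *Condition 2.1 holds if and only if the events $\{\nu(W)\le\delta|W|\}$ are exponentially rare for some $\delta>0$.*

The proof is given in Appendix A. In particular, Condition 2.1 does not depend on the filtration to which the regressor is adapted.

We next record the contraction produced by one interval, measured in the Lyapunov norm of [4, Theorem 2.4]. For KF set

$$\Gamma(n,m)=\|P_n^{-1/2}\Phi(n,m)P_m^{1/2}\|.$$

This quantity is submultiplicative over adjacent intervals.

**LEMMA 2.1.** *We have $\Gamma(n,m)\le1$. If $J=[m,n)$ has length $l$ and $g=g(J)>0$, then*

$$\Gamma(n,m)\le\exp(-c\sqrt{g/l}),\qquad\|P_n\|\le Cl^2/g,$$

*where $c$ and $C$ depend only on $Q$.*

*Proof.* Fix $s_n\ne0$, and put $s_k=\Phi(n,k)^Ts_n$, $x_k=P_ks_k$ and $V_k=s_k^Tx_k$. Then $\Gamma(n,m)^2=\sup_{s_n}V_m/V_n$. By (1.3) and (2.1),

$$x_{k+1}-x_k=Qs_{k+1},\qquad s_{k+1}-s_k=\varphi_k\varphi_k^Tx_k.$$

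Hence

$$\Delta:=V_n-V_m=\sum_{k\in J}\left[s_{k+1}^TQs_{k+1}+(\varphi_k^Tx_k)^2\right],$$

and $V_k$ is nondecreasing. This proves the first assertion.

For $m\le j,k\le n$, the Schwarz inequality gives $\|x_j-x_k\|^2\le l\|Q\|\Delta$. Therefore

$$g\|x_j\|^2\le\sum_{k\in J}(\psi_k^Tx_j)^2\le2\Delta+2l^2\|Q\|\Delta. \tag{2.3}$$

Choose $j\in(m,n]$ with $s_j^TQs_j\le\Delta/l$. Then $V_m\le\|s_j\|\|x_j\|\le C\Delta\sqrt{l/g}$. As $g\le l$, the bound on $\Gamma$ follows. The bound on $P_n$ follows from (2.3) with $j=n$, on taking for $s_n$ a unit eigenvector for the largest eigenvalue of $P_n$. □

If $\nu$ disjoint exciting intervals in $W$ have lengths $l_i$, then $\sum l_i^{-1}\ge\nu^2/|W|$. Consequently, for $W=[m,n)$,

$$\|\Phi(n,m)\|\le\|P_n\|^{1/2}\|P_m^{-1}\|^{1/2}\exp\{-c\,\nu(W)^2/|W|\}. \tag{2.4}$$

The next section gives an inequality in the opposite direction.

## 3. A lower bound for the transition matrix

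In this section $d\ge2$. We fix one sample path and one window $W$, relabel its points as $1,\dots,n$, and write $\nu=\nu(W)$.

### 3.1. Complex tuning matrices

Let $H$ be the $n\times d$ matrix with rows $\psi_k^T$, and let $\Lambda=\operatorname{diag}(1,\dots,n)$. For complex symmetric $Q$ define

$$K(Q)=\left[\rho_i\delta_{ij}+\min(i,j)\,\psi_i^TQ\psi_j\right]_{i,j=1}^n,\qquad\Psi_W(Q)=I-QH^T\Lambda K(Q)^{-1}H. \tag{3.1}$$

Thus $\Psi=\Psi_W$ is a rational function of $Q$. For $a\in\mathbb C^n$ put $s_k=\sum_{i=k}^na_i\psi_i$ and $s_{n+1}=0$. Then

$$a^*K(Q)a=\sum_k\rho_k|a_k|^2+\sum_ks_k^*Qs_k. \tag{3.2}$$

Since $a_k\psi_k=s_k-s_{k+1}$, we also have

$$\sum_k|a_k|^2\|\psi_k\|^2\le4\sum_k\|s_k\|^2. \tag{3.3}$$

**LEMMA 3.1.** (i) *Suppose that $\cos\vartheta\ge q>0$ and $\operatorname{Re}(e^{-i\vartheta}Q)\ge qI$ for some real $\vartheta$. Then $K(Q)$ is invertible, and*

$$\|K(Q)^{-1}\|\le4/q,\qquad\|\Psi(Q)\|\le1+4n^2\|Q\|/q.$$

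(ii) *Let $Q>0$ be real, and let $\Phi=\Phi(n+1,1)$ be the KF transition matrix across $W$. If $P_1=Q$, then $\Phi=\Psi(Q)$. In general, each of $\|\Phi\|$ and $\|\Psi(Q)\|$ is at most $1+Cn\|P_1\|$ times the other, where $C$ depends only on $Q$.*

*Proof.* By (3.2) and (3.3),

$$\operatorname{Re}\left(e^{-i\vartheta}a^*K(Q)a\right)\ge q\sum_k\left(\rho_k+\tfrac14\|\psi_k\|^2\right)|a_k|^2\ge\tfrac q4\|a\|^2.$$

This proves (i), because $\|H\|^2\le n$ and $\|\Lambda\|=n$.

For (ii), recall that a window starts at a positive time. So $P_1=\Pi+Q$ with $0\le\Pi\le P_1$. Consider (1.1) with the given, fixed regressors, where $\theta_0$, the increments of $\theta_k$ and the noises are independent centered Gaussian variables with covariances $\Pi$, $Q$ and $1$. Started from $\hat\theta_1=0$, KF computes the conditional mean in this model. With $\bar y=(\rho_k^{1/2}y_k)_{k=1}^n$ and $K=K(Q)$, this means that

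$$\hat\theta_{n+1}=(\Pi H^T+QH^T\Lambda)(K+H\Pi H^T)^{-1}\bar y.$$

Both sides are linear in $\bar y$, whose law is nondegenerate, so the identity holds for all $\bar y$. For $\bar y=Hx$, (1.2) gives $x-\hat\theta_{n+1}=\Phi x$. Put $O=H^TK^{-1}H$. Since $(K+H\Pi H^T)^{-1}H=K^{-1}H(I+\Pi O)^{-1}$, we obtain

$$\Phi\,(I+\Pi O)=\Psi(Q).$$

By (i), $\|O\|\le Cn$. Finally, both $I+\Pi O$ and its inverse

$$I-\Pi^{1/2}(I+\Pi^{1/2}O\Pi^{1/2})^{-1}\Pi^{1/2}O$$

have norm at most $1+\|\Pi\|\|O\|$. □

### 3.2. Poles near a singular tuning matrix

For a real unit vector $u$ and $z\in\mathbb C$, let

$$Q_u(z)=I+(z-1)uu^T.$$

For $t>0$, let $N_u(t)$ be the number of negative eigenvalues of $K(Q_u(-t))$.

**LEMMA 3.2.** *For every $r>0$,*

$$\frac1{2\pi}\int_{-\pi}^{\pi}\log\|\Psi(Q_u(re^{i\vartheta}))\|\,d\vartheta\ge-\int_0^rN_u(t)\,\frac{dt}t. \tag{3.4}$$

*Proof.* By (3.2), $K(Q_u(z))=K_0+zK_1$ with $K_0>0$ and $K_1\ge0$. Let $\kappa_j\ge0$ be the eigenvalues of $K_0^{-1}K_1$. Then $N_u(t)=\#\{j:t\kappa_j>1\}$, and

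$$Y(z)=\Psi(Q_u(z))\prod_j(1+\kappa_jz)$$

is a matrix polynomial. As $u^TQ_u(0)=0$, (3.1) gives $u^TY(0)=u^T$, so $\|Y(0)\|\ge1$. The subharmonic function $\log\|Y\|$ therefore has nonnegative mean on $|z|=r$. By Jensen's formula, the mean of $\sum_j\log|1+\kappa_jz|$ on that circle is

$$\sum_j\log^+(\kappa_jr)=\int_0^rN_u(t)\,\frac{dt}t.$$

Subtraction gives (3.4). □

Let $\bar N(t)$ be the average of $N_u(t)$ over the uniform distribution of $u$ on the unit sphere. The following estimate is where lack of excitation enters.

**LEMMA 3.3.** *For all $t>0$ and $b\ge1$,*

$$\bar N(t)\le Cb^{1-d}\,\#\{k:\rho_k<b^{-2}\}+Cb\min\{n\sqrt t,\ \nu+1+nt\}, \tag{3.5}$$

*where $C$ depends only on $d$.*

*Proof.* Take $a\in\mathbb R^n$. Let a prime denote projection onto $u^\perp$, and put $\xi_k=u^Ts_k$. By (3.2),

$$a^TK(Q_u(-t))a=\mathcal E-t\sum_k\xi_k^2,\qquad\mathcal E=\sum_k\rho_ka_k^2+\sum_k\|s_k'\|^2. \tag{3.6}$$

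We will impose linear constraints on $a$ under which this form is nonnegative. Their number is then an upper bound for $N_u(t)$.

*Step 1.* Impose $a_k=0$ whenever $\rho_k+\|\psi_k'\|^2<b^{-2}$. The left side equals $1-(u^T\psi_k)^2$. So this inequality requires $\rho_k<b^{-2}$, and it also requires the sine of the angle between $u$ and $\psi_k$ to be less than $1/b$. The average number of these constraints is thus bounded by the first term of (3.5). Inequality (3.3) also holds for the projected vectors. Under the constraints, which we keep from now on, it follows that

$$\sum_ka_k^2\le b^2\sum_k(\rho_k+\|\psi_k'\|^2)a_k^2\le4b^2\mathcal E. \tag{3.7}$$

*Step 2.* Let $J=[j,j')\subset W$, and suppose that $\xi_{j'}=0$. Put $l=\lceil(4b\sqrt t)^{-1}\rceil$, and impose $\xi_k=0$ at the points $j'-l,j'-2l,\dots$ of $J$. This takes at most $4b|J|\sqrt t$ constraints. Every other $\xi_k$ with $k\in J$ is a sum of at most $l-1$ consecutive terms $a_iu^T\psi_i$, and each term occurs in at most $l-1$ such sums. Hence

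$$t\sum_{k\in J}\xi_k^2\le t(l-1)^2\sum_{k\in J}a_k^2\le\frac1{16b^2}\sum_{k\in J}a_k^2. \tag{3.8}$$

With $J=W$, (3.7) and (3.8) make (3.6) nonnegative. This proves (3.5) with the first entry of the minimum.

*Step 3.* For the second entry, we first construct a partition of $W$ that does not depend on $u$. Repeatedly remove from $W$ the shortest initial segment that is exciting. At most $\nu$ segments are removed. Splitting off the last point of each, we divide $W$ into at most $2\nu+1$ intervals, none of them exciting.

Let $J_0$ be one of these intervals. For a suitable unit vector $x$, the function

$$\pi(J)=|J|\sum_{k\in J}(x^T\psi_k)^2$$

satisfies $\pi(J_0)<1$. By the Schwarz inequality, $\sqrt\pi$ is superadditive on disjoint sets. Thus $J_0$ contains fewer than $b$ disjoint intervals with $\pi\ge b^{-2}$. The same removal procedure divides $J_0$ into at most $2b+1$ pieces, each of which is a single point or has $\pi<b^{-2}$. In all, there are at most $3b(2\nu+1)$ pieces.

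*Step 4.* Impose $s_k=0$ at the first point of every piece. This takes at most $3db(2\nu+1)$ constraints. Single points now contribute nothing to $\sum\xi_k^2$. Let $J=[j,j')$ be any other piece, with associated vector $x$. Since $s_{j'}=0$,

$$\sum_{k\in J}(x^Ts_k)^2\le\pi(J)\sum_{k\in J}a_k^2\le b^{-2}\sum_{k\in J}a_k^2.$$

If $(x^Tu)^2\ge32t$, the identity $(x^Tu)\xi_k=x^Ts_k-x^Ts_k'$ gives

$$t\sum_{k\in J}\xi_k^2\le\frac1{16}\sum_{k\in J}\left(b^{-2}a_k^2+\|s_k'\|^2\right). \tag{3.9}$$

If $(x^Tu)^2<32t$, we obtain (3.9) by applying Step 2 to $J$. This second case occurs on a part of the sphere of measure at most $C\sqrt t$. Summed over all pieces, it costs on average at most $Cbnt$ constraints.

Adding (3.9) over the pieces and using (3.7), we get $t\sum\xi_k^2\le\frac5{16}\mathcal E$. This proves (3.5) with the second entry. □

### 3.3. Return to real tuning matrices

We need a Harnack-type inequality. It is a standard consequence of the Riesz decomposition, and a proof is included in Appendix B.

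**LEMMA 3.4.** *Let $\Omega\subset\mathbb C^D$ be open and convex. Let $\mathcal K\subset\Omega$ and $\mathcal B\subset\Omega\cap\mathbb R^D$ be compact and nonempty. There is a constant $C$ such that*

$$\int_{\mathcal B}w(x)\,dx\le C\inf_{\mathcal K}w$$

*whenever $w\ge0$ and $-w$ is plurisubharmonic on $\Omega$.*

**THEOREM 3.1.** *Let $d\ge2$, $n\ge28$ and $(\nu+1)/n\le\varepsilon\le1$. Put $\tau=0$ if $d\ge3$, and $\tau=n^{-1}\#\{k\in W:\rho_k<\varepsilon^{1/3}\}$ if $d=2$. Then, for every compact set $\mathcal B$ of positive definite matrices,*

$$\frac1n\int_{\mathcal B}\log^+\frac1{\|\Psi_W(Q)\|}\,dQ\le C\left(\varepsilon^{1/12}+\tau^{1/2}\right), \tag{3.10}$$

*where $C$ depends only on $d$ and $\mathcal B$.*

*Proof.* *Step 1.* Consider the compact set

$$\mathcal K=\{Q_u(\zeta^2):\|u\|=1,\ |\zeta-1|\le1/4\}.$$

Its members satisfy $\operatorname{Re}Q\ge I/2$ and $\|Q\|<2$. Choose $q\in(0,1/2)$ so small that

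$$\Omega_q=\{Q:\operatorname{Re}Q>qI,\ \|Q\|<1/q\} \tag{3.11}$$

contains $\mathcal B$ as well as $\mathcal K$. With $C_0=33/q^2$, set

$$w(Q)=\log(C_0n^5)-\log\|\Psi(Q)\|,\qquad w_*=\inf_{\mathcal K}w.$$

By Lemma 3.1(i), $-w$ is plurisubharmonic and $w\ge0$ on $\Omega_q$. In particular $w\ge\log^+(1/\|\Psi\|)$ there. By Lemma 3.4, it suffices to show that

$$w_*\le Cn\eta,\qquad\eta:=\max\{\varepsilon^{1/12},\tau^{1/2}\}\le1. \tag{3.12}$$

*Step 2.* Fix $u$, and let $w_u(\zeta)=w(Q_u(\zeta^2))$. For $\zeta=|\zeta|e^{i\vartheta}$ in the open right half-plane,

$$\operatorname{Re}\left(e^{-i\vartheta}Q_u(\zeta^2)\right)=\cos\vartheta\;Q_u(|\zeta|^2).$$

By Lemma 3.1(i), $w_u$ is superharmonic in this half-plane, and

$$\|\Psi(Q_u(\zeta^2))\|\le1+\frac{4n^2\max(1,|\zeta|^2)}{\cos\vartheta\,\min(1,|\zeta|^2)}. \tag{3.13}$$

On the disc $|\zeta-1|\le1-1/n$ we have $1/n\le|\zeta|\le2$ and $\cos\vartheta\ge1/(2n)$. The right side of (3.13) is then at most $33n^5$, so $w_u\ge0$ on this disc. Also $w_u\ge w_*$ on $|\zeta-1|\le1/4$. On the annulus between the two circles, the minimum principle gives

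$$w_u(\zeta)\ge\frac{w_*}{\log4}\,\log\frac{1-1/n}{|\zeta-1|}. \tag{3.14}$$

Put $\sigma=\varepsilon^{1/4}/3$. Since $\varepsilon\ge1/n$ and $n\ge28$, we have $4/n\le\sigma\le1/3$. Let $\zeta=\sigma e^{i\vartheta}$. If $|\vartheta|\le\pi/4$, then $|\zeta-1|^2\le1-\sqrt2\sigma+\sigma^2\le1-\sigma$, so that $2/3\le|\zeta-1|\le1-\sigma/2$. For these $\vartheta$, (3.14) yields $w_u(\zeta)\ge\sigma w_*/6$. For the remaining $|\vartheta|<\pi/2$, (3.13) yields $w_u(\zeta)\ge\log\cos\vartheta$. Thus

$$\frac1\pi\int_{-\pi/2}^{\pi/2}w_u(\sigma e^{i\vartheta})\,d\vartheta\ge\frac{\sigma w_*}{12}-\log2.$$

Lemma 3.2 with $r=\sigma^2$ bounds the same mean from above. Averaging over $u$, we arrive at

$$\frac{\sigma w_*}{12}\le\log(2C_0n^5)+\int_0^{\sigma^2}\bar N(t)\,\frac{dt}t. \tag{3.15}$$

*Step 3.* Let $0<t\le\sigma^2$. Lemma 3.3 with $b=t^{-1/4}$ gives $\bar N(t)\le Cnt^{1/4}$.

Now take $b=\eta t^{-1/2}$, so that $b\ge\varepsilon^{-1/6}$. The first term of (3.5) is then at most $Cn\eta^2/b$. For $d\ge3$ this holds because $1/b\le\eta^2$. For $d=2$ it holds because $b^{-2}\le\varepsilon^{1/3}$ and $\tau\le\eta^2$. Hence $\bar N(t)\le Cn(\eta t^{1/2}+\varepsilon t^{-1/2})$.

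Combining the two bounds,

$$\int_0^{\sigma^2}\bar N(t)\,\frac{dt}t\le Cn\eta\sigma+Cn\int_0^\infty\min\{t^{1/4},\varepsilon t^{-1/2}\}\,\frac{dt}t\le Cn(\eta\sigma+\varepsilon^{1/3}).$$

Finally, $\log(2C_0n^5)\le Cn^{2/3}\le Cn\varepsilon^{1/3}$ and $\varepsilon^{1/3}\le3\eta\sigma$. So (3.15) implies (3.12). □

*Remark 3.1.* Let $d\ge3$ and $\varepsilon=(\nu+1)/n$. By (2.4), the decay rate $-n^{-1}\log\|\Psi_W(Q)\|$ is at least $c\varepsilon^2-O(n^{-1}\log n)$ for each $Q$. By Theorem 3.1, its integral over $\mathcal B$ is at most $C\varepsilon^{1/12}$. We have not tried to optimize these exponents.

## 4. The set of stabilizing tuning matrices

We can now prove the main theorem. Part (i) is due to Guo and is included to complete the statement.

**THEOREM 4.1.** *Let $\{\varphi_k,\mathcal F_k\}$ be an adapted sequence in $\mathbb R^d$. Assume that $d\ge3$, or that $d=2$ and Condition 2.2 holds.*

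(i) *If Condition 2.1 holds, then KF satisfies (1.5) for all $Q>0$, $P_0>0$ and $p>0$.*

(ii) *If Condition 2.1 fails, then $\mathcal S$ is pluripolar in the domain $\{Q\in\mathbb C^D:\operatorname{Re}Q>0\}$. As a subset of $\mathbb R^D$, it has Lebesgue measure zero and Hausdorff dimension at most $D-1$.*

*Proof.* Part (i) follows from Theorem 2.4 and Lemmas 4.2 and 4.3 of [4]. We prove (ii) in four steps.

*Step 1.* Let $Q\in\mathcal S$. We may assume that $p\le1$ in (1.5). Iterating (1.3) gives

$$P_m=\Phi(m,0)P_0+\sum_{k=1}^m\Phi(m,k)Q,$$

so $\sup_mE\|P_m\|^p<\infty$. By Lemma 3.1(ii) and the Schwarz inequality, there are $M_Q,c_Q>0$ such that

$$E\|\Psi_W(Q)\|^{p/2}\le M_Qe^{-c_Q|W|}\qquad\text{for every window }W. \tag{4.1}$$

*Step 2.* We now select windows and events that do not depend on $Q$. Fix $j\ge1$, and choose $0<\varepsilon_j\le2^{-12j}$. If $d=2$, we use Condition 2.2 to take $\varepsilon_j$ so small that the events

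$$B_W=\left\{\#\{k\in W:\rho_k<\varepsilon_j^{1/3}\}>4^{-j}|W|\right\}$$

are exponentially rare. If $d\ge3$, let $B_W$ be empty.

By Proposition 2.1, the events $\{\nu(W)\le\varepsilon_j|W|/2\}\setminus B_W$ are not exponentially rare. Hence there is a window $W_j$, of length $n_j\ge2/\varepsilon_j$, for which the corresponding event $A_j$ satisfies

$$\Pr(A_j)\ge e^{-n_j/j}. \tag{4.2}$$

On $A_j$, Theorem 3.1 applies to $W_j$ with $\varepsilon=\varepsilon_j$ and $\tau\le4^{-j}$.

*Step 3.* For $\operatorname{Re}Q>0$ define

$$f_j(Q)=\frac1{n_j}E\left[\log\|\Psi_{W_j}(Q)\|\;\middle|\;A_j\right],\qquad F=\sum_{j\ge1}f_j.$$

On each set $\Omega_q$ of the form (3.11), the integrand is plurisubharmonic and is bounded above by $\log(C_0n_j^5)$, uniformly in the sample path. By Fatou's lemma and Fubini's theorem, $f_j$ is plurisubharmonic or identically $-\infty$. The same is true of $F$, because the numbers $n_j^{-1}\log(C_0n_j^5)$ are summable, and the partial sums decrease once these numbers are subtracted.

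For every compact set $\mathcal B$ of positive definite matrices, Theorem 3.1 gives

$$\int_{\mathcal B}F(Q)\,dQ\ge-C\sum_j2^{-j}>-\infty.$$

Thus $F$ is plurisubharmonic, and the Borel set $Z=\{Q\in\mathbb R^D:Q>0,\ F(Q)=-\infty\}$ has Lebesgue measure zero.

If $Q\in\mathcal S$, then Jensen's inequality, (4.1) and (4.2) give

$$f_j(Q)\le\frac2{pn_j}\log\frac{M_Qe^{-c_Qn_j}}{\Pr(A_j)}\le\frac2p\left(\frac{\log M_Q}{n_j}-c_Q+\frac1j\right).$$

The right side tends to $-2c_Q/p<0$, so $F(Q)=-\infty$. Therefore $\mathcal S\subset Z$, and $\mathcal S$ is pluripolar and null.

*Step 4.* Suppose that $Z$ has Hausdorff dimension greater than $D-1$. By the Marstrand–Mattila slicing theorem [16, Chaps. 8 and 10], there is a family of parallel lines, of positive $(D-1)$-dimensional measure, each meeting $Z$ in a set of positive dimension. The complexification of such a line meets $\{\operatorname{Re}Q>0\}$ in a convex plane domain. Polar sets in the plane have dimension zero, so $F\equiv-\infty$ on that domain. Thus $Z$ contains the entire intersection of each of these lines with the open cone $\{Q>0\}$. By Fubini's theorem $Z$ has positive measure, a contradiction. □

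**COROLLARY 4.1.** *Under the assumptions of Theorem 4.1, suppose that $\mathcal S$ is not a null set. Then KF satisfies (1.5) for all $P_0$, $Q$, $R$ and $p$, and LMS satisfies (1.5) for all $\mu\in(0,1]$ and $p$.*

*Proof.* By Theorem 4.1(ii), Condition 2.1 holds. Apply Theorem 4.1(i) to KF, and [4, Lemma 2.3 and Corollary 2.1] to LMS. □

There is a similar alternative for the Lyapunov exponent of a single sequence.

**COROLLARY 4.2.** *Let $\{\varphi_k\}$ be deterministic. Assume that $d\ge3$, or that $d=2$ and the sequence is bounded. Fix $P_0$, and for KF put $\gamma(Q)=\limsup_n n^{-1}\log\|\Phi(n,0)\|$. If $\liminf_n\nu([1,n])/n>0$, then $\gamma(Q)<0$ for all $Q>0$. Otherwise $\{Q>0:\gamma(Q)<0\}$ is pluripolar and null.*

*Proof.* The first assertion follows from (2.4), since $\|P_n\|=O(n)$. For the second, choose $\varepsilon_j\le2^{-12j}$, with $\varepsilon_j^{1/3}\le\inf_k\rho_k$ if $d=2$. Take $W_j=[1,n_j]$ with $(\nu(W_j)+1)/n_j\le\varepsilon_j$, and put $f_j=n_j^{-1}\log\|\Psi_{W_j}\|$. As in Step 3 above, $\sum f_j$ is plurisubharmonic and finite at almost every real $Q>0$. If $\gamma(Q)<0$, then $\limsup_jf_j(Q)<0$ by (2.1) and Lemma 3.1(ii), so the sum is $-\infty$ at $Q$. □

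We next show that the exceptional set in Theorem 4.1(ii) really occurs. Call a basis $a_1,\dots,a_d$ of $\mathbb R^d$ *$Q$-orthogonal* if $a_i^TQa_k=0$ for $i\ne k$.

**THEOREM 4.2.** *Let $d\ge2$, and let $\mathcal U_1,\mathcal U_2,\dots$ be bases of $\mathbb R^d$ consisting of unit vectors. There is a stationary ergodic regressor with $\|\varphi_k\|=1$ such that*

(i) *Condition 2.1 fails;*

(ii) *KF satisfies (1.5) for all $P_0$ and $p$ whenever some $\mathcal U_j$ is $Q$-orthogonal;*

(iii) *LMS satisfies (1.5) for all $\mu\in(0,1]$ and $p$.*

The proof is given in Appendix C. It uses the alternation of diagonal contractions that is classical in the theory of central exponents (cf. [10]).

*Remark 4.1.* Every $Q>0$ has a $Q$-orthogonal basis. So the null set $\mathcal S$ can contain any prescribed countable set, and in particular it can be dense. For $d=2$ it can contain all positive diagonal matrices, so the dimension bound $D-1=2$ is attained in that case. By Theorem 4.1, the regressors of Theorem 4.2 have a further property: LMS is exponentially stable at every step size in $(0,1]$, while KF fails to satisfy (1.5) for almost every $Q$. Moreover, $\phi$-mixing cannot be replaced by stationarity and ergodicity in the implication (i)⇒(iii) of [4, Theorem 2.3].

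*Remark 4.2.* For $d=1$, Theorem 4.1(ii) is false without a restriction on the size of the regressor. Let $X$ be a positive integer variable with $\Pr(X=i)$ proportional to $e^{-i^2}$. Let $\varphi_k=e^X$ if $X$ divides $k$, and $\varphi_k=0$ otherwise. Each nonzero regressor contributes to $\Phi$ a factor at most $(1+\min(P_0,Q)e^{2X})^{-1}\le e^{-cX}$. Hence $|\Phi(n,m)|\le e^{cX-c(n-m)}$, and every $Q$ is stabilizing. But $\nu(W)\le|W|/X+1$, so Condition 2.1 fails by Proposition 2.1.

## Conclusions

For every adapted regressor of dimension at least three, and for every two-dimensional one satisfying Condition 2.2, the excitation condition of [4] is equivalent to $L_p$-exponential stability of KF at almost every tuning matrix. The equivalence concerns property (1.5). We do not claim that the condition is necessary for weaker properties, such as bounded tracking error. We have not determined whether Condition 2.2 can be dropped when $d=2$, or what the best exponent in (3.10) is.

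## Appendix A

*Proof of Proposition 2.1.* We call $\{kh+1,\dots,(k+1)h\}$ the $k$th block. Note that $G_k\ge0$ and $\operatorname{tr}G_k\le h/(1+h)$. We use the Azuma–Hoeffding inequality in the following form. If $Z_j\in[0,1]$ is $\mathcal G_{j+1}$-measurable for a filtration $\{\mathcal G_j\}$, then a sum of $n$ consecutive differences $Z_j-E[Z_j\mid\mathcal G_j]$ exceeds $xn$ in absolute value with probability at most $2e^{-x^2n/2}$.

Suppose that Condition 2.1 holds. Since $1-\lambda_k\ge e^{-(1+h)\lambda_k}$, Markov's inequality gives

$$\Pr\left\{\sum_{k=m+1}^{m+n}\lambda_k\le\epsilon n\right\}\le M\left(\lambda e^{(1+h)\epsilon}\right)^n. \tag{A.1}$$

Fix $\epsilon\in(0,1)$ with $\lambda e^{(1+h)\epsilon}<1$, and an integer $q\ge16/\epsilon^2$. Arrange the blocks $1,2,\dots$ in consecutive groups of $q$. With sums taken over the $j$th group, put

$$Z_j=\left\|\frac1q\sum_k\left(G_k-E[G_k\mid\mathcal F_{kh}]\right)\right\|,\qquad g_j=\lambda_{\min}\left(\frac1q\sum_kG_k\right).$$

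Both lie in $[0,1]$, and $g_j\ge q^{-1}\sum_k\lambda_k-Z_j$. The summands in $Z_j$ are martingale differences, orthogonal in the Frobenius inner product. So the conditional mean of $Z_j$ at the start of its group is at most $q^{-1/2}\le\epsilon/4$.

Consider $n$ consecutive groups. By (A.1) and the Azuma–Hoeffding inequality, $\sum g_j\ge\epsilon n/2$ outside an event of probability at most $Ce^{-cn}$. At least $\epsilon n/4$ of the groups then have $g_j\ge\epsilon/4$. Each of them is an exciting interval, because $qh\cdot q(1+h)\epsilon/4\ge1$. Every window $W$ contains at least $|W|/(qh)-3$ consecutive groups. Hence the events $\{\nu(W)\le\delta|W|\}$ are exponentially rare for $\delta=\epsilon/(9qh)$.

Conversely, suppose that these events are exponentially rare for some $\delta>0$, and take $h\ge4/\delta$. Let $W$ consist of $n$ consecutive blocks, and suppose that it contains more than $\delta nh$ disjoint exciting intervals. At most $\delta nh/2$ of them are longer than $2/\delta$, and at most $n\le\delta nh/4$ meet more than one block. Each of the others lies in a single block and has $g(J)\ge\delta/2$. Writing $a_k=\lambda_{\min}(G_k)$ and summing over the blocks of $W$, we get

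$$\sum_ka_k\ge\frac{\delta nh}4\cdot\frac{\delta}{2(1+h)}\ge\frac{\delta^2n}{16}.$$

Since $G_k\ge a_kI$, we have $\lambda_k\ge E[a_k\mid\mathcal F_{kh}]$. By the Azuma–Hoeffding inequality, $\sum\lambda_k\ge\delta^2n/32$ outside an event of probability at most $Ce^{-cn}$. Thus

$$E\prod_k(1-\lambda_k)\le e^{-\delta^2n/32}+Ce^{-cn},$$

which gives Condition 2.1. □

## Appendix B

*Proof of Lemma 3.4.* First let $w\ge0$ be superharmonic, or identically $+\infty$, on the disc $|z|<3$. We claim that

$$\int_{-1}^1w(x)\,dx\le Cw(\zeta),\qquad|\zeta|\le1. \tag{B.1}$$

By the Riesz decomposition, it suffices to prove this, with a uniform constant, for nonnegative harmonic functions and for the Green functions $G(\cdot,y)$ of the disc. Harnack's inequality covers the harmonic functions and the case $|y|\ge2$. For $|y|<2$, the integral $\int_{-1}^1G(x,y)\,dx$ is bounded above, and $G(\zeta,y)$ is bounded below by a positive constant. This proves (B.1).

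Now let $w$ be as in the lemma, and let $\Delta(z,r)$ denote the polydisc with center $z$ and radius $r$. Choose $r>0$ such that $\Delta(z,4r)$ is relatively compact in $\Omega$ for every $z$ in the convex hull of $\mathcal B\cup\mathcal K$. For such $z$ put $m(z)=\inf_{\Delta(z,r)}w$. Applying (B.1), rescaled, in one coordinate after another gives

$$\int_{a+[-r,r]^D}w(x)\,dx\le Cm(a),\qquad a\in\mathcal B. \tag{B.2}$$

Let $z,z'$ lie in the convex hull, with $z'\in\Delta(z,r)$. For each $\zeta\in\Delta(z,r)$ we have $\Delta(z',r)\subset\Delta(\zeta,3r)\subset\Omega$. The mean value inequality and $w\ge0$ give $w(\zeta)\ge9^{-D}m(z')$. Hence $m(z)\ge9^{-D}m(z')$.

Repeating this a bounded number of times along a segment, we get $m(a)\le Cm(z)\le Cw(z)$ for all $a\in\mathcal B$ and $z\in\mathcal K$. It remains to cover $\mathcal B$ by finitely many of the cubes in (B.2). □

## Appendix C

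*Proof of Theorem 4.2.* By adding one basis to the list, we may assume that $\mathcal U_1$ is the standard basis $e_1,\dots,e_d$.

*Step 1. Construction.* For $r\ge1$, the *word of type $r$* is the following string of vectors. It begins with $e_1,\dots,e_d$. Then, for $j=1,\dots,r$, comes its *$j$th part*, in which each vector of $\mathcal U_j$ in turn is repeated $2^{r-j}$ times. The word has length $d2^r$ and consists of at most $d(r+1)$ constant runs.

A *cycle of type $r$* consists of $4^r$ copies of this word, and has length $n_r=d8^r$. Concatenate cycles whose types are independent, with probabilities proportional to $e^{-4^r}$. The type of the current cycle and the position in it form an irreducible, positive recurrent Markov chain. Its invariant law gives each state of type $r$ the mass $c_0e^{-4^r}$, for a constant $c_0>0$.

Take the two-sided stationary version of the chain, and let $\varphi_k$ be the vector read at time $k$. This process is stationary and ergodic. Let $X_k$ be the length of the word in progress at time $k$. Since $\Pr(X_k=d2^r)=c_0d8^re^{-4^r}$,

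$$Ee^{aX_k}<\infty\qquad\text{for every }a>0. \tag{C.1}$$

*Step 2. Proof of* (i). With probability $c_0e^{-4^r}=e^{-o(n_r)}$, the window $[1,n_r]$ is a cycle of type $r$. As $d\ge2$, no interval inside a constant run is exciting. On this event, therefore, $\nu([1,n_r])\le4^rd(r+1)=o(n_r)$. By Proposition 2.1, Condition 2.1 fails.

*Step 3. Proof of* (ii). Let $\mathcal U_j$ be $Q$-orthogonal. The constants below may depend on $j$, $\mathcal U_j$, $Q$ and $P_0$, but not on $r$ or on the sample path.

Consider a word of type $r$ starting at a nonnegative time. By Lemma 2.1, $\|P_k\|\le C$ just after its first $d$ entries. By (2.1), $\|P_k\|\le C2^r$ during the rest of the word.

Suppose that $r\ge j$, and let $W=[m,n)$ be the $j$th part of the word. Let $U$ be the matrix whose rows are the vectors of $\mathcal U_j$. In the coordinates $U\theta$, the regressors in $W$ are standard basis vectors, and the tuning matrix $Q'=UQU^T$ is diagonal. The covariance of the filter started from $Q'$ stays diagonal and at least $Q'$. Hence $U\Psi_W(Q)U^{-1}$ is diagonal, with $i$th entry between $0$ and $(1+Q'_{ii})^{-2^{r-j}}$. By Lemma 3.1(ii),

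$$\Gamma(n,m)\le C\|P_m\|^{1/2}\left(1+C|W|\|P_m\|\right)\|\Psi_W(Q)\|\le C8^re^{-c2^r}.$$

Recall that $\Gamma\le1$ on every interval. So there is $c_1>0$ such that, for all large $r$, the value of $\Gamma$ across the whole word is at most $e^{-c_1d2^r}$. After decreasing $c_1$, this also holds for the finitely many remaining $r$, by Lemma 2.1 applied to the first $d$ entries.

Now let $n\ge m\ge0$ be arbitrary. Complete words cover at least $n-m-X_m-X_n$ points of $[m,n)$. Also $\|P_n\|\le CX_{n-d}$. Indeed, if the word in progress at time $n-d$ started at a nonnegative time, its first $d$ entries have been read by time $n$, and the bound follows as above. Otherwise $n\le X_{n-d}+d$, and (2.1) suffices. Consequently,

$$\|\Phi(n,m)\|\le CX_{n-d}^{1/2}\,e^{c_1(X_m+X_n)}\,e^{-c_1(n-m)}.$$

By (C.1), stationarity and Hölder's inequality, (1.5) holds for every $p$.

*Step 4. Proof of* (iii). Every LMS factor has norm at most one. The product across the first part of a word of type $r$ equals $(1-\mu/2)^{2^{r-1}}I$. Hence

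$$\|\Phi(n,m)\|\le e^{-c(n-m-X_m-X_n)},$$

and (1.5) again follows from (C.1). □
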